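# The exact storage capacity of the material tempotron with many time bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The material tempotron is a neuron with $N$ binary synapses that fires when its potential exceeds a threshold in at least one of $K$ time bins. Baldassi, Braunstein and Zecchina predicted by the replica method that it stores one bit per synapse when $N\gg K\gg1$. We prove this prediction and go beyond it: for every sufficiently large fixed $K$, we determine the entropy and the sharp storage threshold exactly. The replica symmetric formula holds at every load below capacity, for sparse spike inputs and for both $\pm1$ and $0/1$ synapses. The information bound is reached only in the limit. The deficit is of order $(\log K/K)^2$ for $\pm1$ synapses and of order $(K\log K)^{-1/3}$ for $0/1$ synapses, and we find both constants. The proof rests on a dimension-free theorem for noise-sensitive constraints.

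## I. Introduction

A neuron that reads spike timing must react to coincidences that can occur at any moment. The tempotron of Gütig and Sompolinsky [2] is a minimal model of this task. Rubin, Monasson and Sompolinsky [3] estimated its capacity for continuous weights. They also observed that it is well described by a simpler device, which applies one perceptron to $K$ time bins and fires if any bin does.

Baldassi, Braunstein and Zecchina [1] studied this device with binary synapses. Their main theoretical result is a replica symmetric (RS) calculation to leading order in $K$. For unbiased labels and $\alpha N$ patterns it gives the entropy $(1-\alpha)\log2$, and hence the capacity $1$, for both $\pm1$ and $0/1$ weights. The calculation is not rigorous, and it does not give the capacity at any finite $K$.

The rigorous work closest to this problem concerns constraints that depend on a single field.

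- For the Ising perceptron, the capacity predicted by Krauth and Mézard [4] was established by Ding and Sun [5] and Huang [6], with numerical conditions verified by Shmalo [7].
- For more general constraints, the RS formula was proved at small load [8, 9]. Nakajima and Sun [10] proved universality and the existence of a sharp threshold sequence.
- For symmetric constraints the first moment can give the exact capacity [11].
- Variational formulas for the free energy at every load and positive temperature were obtained recently; see [12] and the account in [13].

These results do not give the capacity of the tempotron, whose constraints are hard, asymmetric, and depend on $K$ fields.

Here we find that capacity for every large fixed $K$, together with the entropy below it. No numerical verification is involved. The mechanism is that two weight vectors give almost independent outputs unless their overlap is close to one. This was noticed in [3], and a similar effect appears in the replica analysis of the square wave perceptron [14].

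Several ingredients come from earlier work. The two cavity steps, and the control of a single hard constraint, follow Talagrand [8] and Nakajima and Sun [10]. Our bound on close pairs of configurations is a soft-constraint counterpart of an inequality of Gong and Li [15], proved here by telescoping instead of Poissonization and FKG. What we add is a contraction argument that requires only a small overlap, not a small load, and a continuation argument that keeps the overlap small up to capacity.

**The model.** Let $a=0$ for $\pm1$ synapses and $a=1$ for $0/1$ synapses, and write $J_i=(a+x_i)/(1+a)$ with $x\in\{-1,1\}^N$. There are $M=\lfloor\alpha N\rfloor$ patterns. The spikes $\xi^\mu_{it}$, with $i\le N$ and $t\le K$, are Bernoulli($f$). The labels $s^\mu$ are Bernoulli($f'$). All these variables are independent. Let $\mathcal V$ be the number of $J$ such that

$$\mathbf 1\Big\{\max_{t\le K}\sum_iJ_i\xi^\mu_{it}>\theta\Big\}=s^\mu\qquad\text{for all }\mu\le M.$$

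We allow any threshold $\theta=afN/2+o(N)$ and any fixed $f,f'\in(0,1)$. This includes the thresholds of [1] and the sparse rate $f=1-(1-f')^{1/K}$ used there. The limit $N\to\infty$ is taken at fixed $K$.

We write $H$ for the binary entropy in nats, $\Phi$ for the standard normal distribution function, and $\zeta,\zeta',\zeta_t$ for independent standard Gaussian variables or vectors. The information bound on the capacity is $\alpha_*=\log2/H(f')$.

## II. Theoretical analysis

### A. Entropy and capacity

Put $\delta=1/500$. Given a function $\mathcal G$, consider the saddle point equations

$$q=\mathbb E\tanh^2(\sqrt r\,\zeta),\qquad r=-2\alpha\,\mathcal G'(q),\qquad 0\le q\le\delta, \tag{1}$$

and, at their solution, the RS entropy

$$\mathcal S(\alpha)=\mathbb E\log2\cosh(\sqrt r\,\zeta)-\frac r2(1-q)+\alpha\,\mathcal G(q). \tag{2}$$

For the tempotron, let $\mathcal S_h$ be (2) with

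$$\mathcal G_h(q)=(1-f')\,\mathbb E\log\Pi+f'\,\mathbb E\log(1-\Pi),\qquad \Pi=\prod_{t=1}^K\Phi\Big(\frac{\sqrt{1+a}\,h-\sqrt{a+q}\,\zeta_t}{\sqrt{1-q}}\Big).$$

Up to a change of variables, this is the functional that appears in [1] before its large $K$ approximation. The parameter $h$ is an effective threshold, which the neuron tunes through $\sum_iJ_i$. Define

$$\beta(h)=1-\Phi(h)^K,\qquad I_K=\Big\{h:\ \frac{f'}2\le\beta(h)\le\frac{1+f'}2\Big\},\qquad S_K(\alpha)=\max_{h\in I_K}\mathcal S_h(\alpha).$$

**Theorem 1.** *There is $K_0=K_0(f')$ such that the following holds for all $K\ge K_0$. For $h\in I_K$ and $\alpha\in[0,\alpha_*]$, equations (1) have a unique solution. The function $S_K$ is continuous and strictly decreasing, and it has a zero $\alpha_c(K)\in(0,\alpha_*]$. As $N\to\infty$:*

1. *if $\alpha<\alpha_c(K)$, then $N^{-1}\log\mathcal V\to S_K(\alpha)$ in probability;*
2. *if $\alpha>\alpha_c(K)$, then $\mathbb P(\mathcal V=0)\to1$.*

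In particular, neither the input rate nor the $o(N)$ part of the threshold affects the capacity.

**Theorem 2.** *Let $\lambda=-\log(1-f')$. As $K\to\infty$, uniformly in $\alpha\in(0,\alpha_*]$,*

$$S_K(\alpha)=\log2-\alpha H(f')-(1+o(1))\,\Delta_K(\alpha),$$

*where*

$$\Delta_K(\alpha)=\alpha^2\Big(\frac{(1-f')\lambda^2\log K}{f'K}\Big)^2\quad(\pm1),\qquad \Delta_K(\alpha)=\alpha\,\frac{3\sqrt3\,(1-f')\lambda^{4/3}}{4f'\,(4\pi K\log K)^{1/3}}\quad(0/1).$$

*Hence $\alpha_*-\alpha_c(K)\sim\Delta_K(\alpha_*)/H(f')$. For $f'=1/2$,*

$$1-\alpha_c(K)\sim(\log2)^3\Big(\frac{\log K}K\Big)^2\quad(\pm1),\qquad 1-\alpha_c(K)\sim\frac{3\sqrt3}4\Big(\frac{\log2}{4\pi K\log K}\Big)^{1/3}\quad(0/1).$$

Letting $K\to\infty$ proves the prediction of [1]. The two kinds of synapses, which agree at that order, approach the bound at very different rates. The reason is that two typical $0/1$ vectors share half of their active synapses, so their potentials remain correlated.

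### B. Cavity method

We deduce Theorem 1 from a general result. An *activation* is a jointly measurable function $U_\omega:\mathbb R^K\to[0,1]$ depending on a random mark $\omega$. For $0\le u\le1$ and $-1\le R\le1$, define

$$P_uF(\zeta)=\mathbb E_{\zeta'}F(\sqrt u\,\zeta+\sqrt{1-u}\,\zeta'),\qquad p=\mathbb E_\zeta U_\omega(\zeta),$$

$$\Gamma(R)=\mathbb E_{\zeta,\zeta'}\,U_\omega(\zeta)\,U_\omega(R\zeta+\sqrt{1-R^2}\,\zeta').$$

Both $p$ and $\Gamma$ depend on $\omega$. Let $\mathcal S_U$ be (2) with $\mathcal G_U(q)=\mathbb E\log P_qU_\omega(\zeta)$, and let $\mathcal A(\alpha)=\log2+\alpha\,\mathbb E\log p$.

Given $\Lambda\ge2$, fix $\rho\in[1/2,1)$ such that

$$H(d)\le\frac{\sqrt d}{40\Lambda^2}\qquad\text{for }0\le d\le\frac{1-\rho}2. \tag{3}$$

Put $\kappa=C_0\Lambda\varepsilon^{1/8}$, where $C_0$ is the absolute constant of Lemma 8. Take any $\varepsilon>0$ so small that

$$\Lambda\varepsilon\le\delta^2/8,\qquad \Lambda\kappa\le\delta/100. \tag{4}$$

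None of these choices involves $K$.

We call $U$ *admissible* if each $U_\omega$ is nondecreasing in all coordinates or nonincreasing in all coordinates, and

$$\mathbb E\,p^{-1/2}\le\Lambda,\qquad \mathbb E\,p(1-p)\ge\frac1\Lambda,\qquad \mathbb E\log\frac{\Gamma(\rho)}{p^2}\le\varepsilon. \tag{5}$$

The last condition expresses noise sensitivity. We call $U$ *smooth* if $\log U_\omega$ is $C^3$ and is bounded, together with its first three derivatives, uniformly in $\omega$.

**Proposition 3.** *Let $U$ belong to the closure of the smooth admissible activations in $L^1$ of the law of $(\omega,\zeta)$. Then $\mathcal G_U\in C^1[0,\delta]$, and (1) has a unique solution $q(\alpha)$ for each $\alpha\in[0,\Lambda]$. With $\Psi=-2\mathcal G_U'$,*

$$\mathcal S_U'(\alpha)=\mathcal G_U(q(\alpha))\le\mathbb E\log p,\qquad \Psi(0)=\mathbb E\,\big|\mathbb E_\zeta[\zeta\,U_\omega(\zeta)]/p\big|^2, \tag{6}$$

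$$\mathcal A(\alpha)-\mathcal S_U(\alpha)=(1+O(\Lambda\kappa))\,\frac{\alpha^2\Psi(0)^2}4,\qquad 0\le\mathcal A(\alpha)-\mathcal S_U(\alpha)\le\frac{\alpha^2\kappa^2}4. \tag{7}$$

*On this closure, $U\mapsto\mathcal S_U$ is continuous with values in $C[0,\Lambda]$.*

Now take independent marks $\omega_\mu$ and independent $K\times N$ standard Gaussian matrices $G^\mu$, and set

$$Y^\mu(x)=\frac{G^\mu x}{\sqrt N},\qquad Z=\sum_{x\in\{-1,1\}^N}\prod_{\mu\le M}U_{\omega_\mu}(Y^\mu(x)).$$

**Theorem 4.** *If $U$ is smooth and admissible and $\alpha\in[0,\Lambda]$, then*

$$N^{-1}\log\max(Z,1)\to\max(\mathcal S_U(\alpha),0)\quad\text{in probability.}$$

Both statements are proved in Section V. The proof of Theorem 4 has three steps. If the entropy is positive and close to $\mathcal A$, the overlap is small. If the overlap is small, the cavity equations force it to equal $q(\alpha)$. The entropy then has derivative $\mathcal S_U'$, so it stays close to $\mathcal A$ until it vanishes.

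We use the Gaussian hypercontractive inequality and its reverse form [16]: for $F\ge0$,

$$\|P_uF\|_b\le\|F\|_{1+u(b-1)}\quad(b\ge1),\qquad \|P_uF\|_b\ge\|F\|_{1+u(b-1)}\quad(b<1). \tag{8}$$

## III. Storing sparse spike patterns

This section proves Theorem 1.

### A. The tempotron is admissible

Put $g^\mu_{it}=(\xi^\mu_{it}-f)/\sqrt{f(1-f)}$ and $\bar x=N^{-1}\sum_ix_i$. The neuron fires exactly when $\max_tX^\mu_t(x)>h(x)$, where

$$X^\mu_t(x)=\frac{\sum_i(a+x_i)g^\mu_{it}}{\sqrt{(1+a)N}},\qquad h(x)=\frac{(1+a)\theta-afN-fN\bar x}{\sqrt{(1+a)Nf(1-f)}}.$$

A *slice* is a level set of $\bar x$. Every real number is a limit of $h(x)$ along slices. Moreover $\bar x\to0$ uniformly on sets where $h(x)$ stays bounded. The variance of $X^\mu_t(x)$ is $1+a\bar x$.

Let $\chi_{1,h}(X)=\mathbf 1\{\max_tX_t>h\}$ and $\chi_{0,h}=1-\chi_{1,h}$. Take the mark $\omega=(s,z)$, where $s$ is a label and $z$ is an independent standard Gaussian vector in $\mathbb R^K$. Define

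$$U_h(y)=\chi_{s,h}\big((az+y)/\sqrt{1+a}\big).$$

Then $\mathcal G_{U_h}=\mathcal G_h$. Set $c_0=\frac12\min(f',1-f')$ and $\Lambda=\alpha_*+2/c_0^2$. The following estimates are uniform in $h\in I_K$. On this interval $K(1-\Phi(h))$ is bounded away from $0$ and $\infty$, so $h^2\sim2\log K$.

For either label, $\mathbb E_zp\ge c_0$. If $a=1$ then $p=P_{1/2}\chi_{s,h}(z)$, and (8) with $b=-1/2$ gives

$$\mathbb E_z\,p^{-1/2}\le c_0^{-2}. \tag{9}$$

If $a=0$, (9) is immediate.

Fix $0\le R<1$, and let $X,X'$ be standard normal with correlation $\tilde R=(a+R)/(1+a)$. For either label,

$$\begin{aligned}\mathbb E_z[\Gamma(R)-p^2]+\operatorname{Var}_zp&=\mathbb P(X\le h,\,X'\le h)^K-\Phi(h)^{2K}\\&\le K\,\mathbb P(X+X'>2h)\le K^{1-2/(1+\tilde R)+o(1)}.\end{aligned} \tag{10}$$

Both terms on the left are nonnegative, and the right side tends to zero as $K\to\infty$. Also $0\le\log(\Gamma(\rho)/p^2)\le\log(1/p)$, which is uniformly integrable by (9). Therefore

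$$\mathbb E\log\frac{\Gamma(\rho)}{p^2}\to0,\qquad \mathbb E\,p(1-p)=\beta(h)(1-\beta(h))+o(1).$$

So for large $K$ the inequalities (5) hold strictly for $U_h$, and we may let $\varepsilon$ and $\kappa$ tend to zero with $K$.

Let $\mathrm{KL}$ denote the relative entropy between Bernoulli laws. By Jensen's inequality and the same estimates,

$$\mathbb E\log p\le-H(f')-\mathrm{KL}(f'\|\beta(h)),\quad\text{with equality up to }o(1). \tag{11}$$

To smooth $U_h$, choose a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\eta<1$ put

$$\chi^\eta_{0,h}=\eta+(1-\eta)\prod_t\varphi\Big(\frac{h+2\eta-X_t}\eta\Big),\qquad \chi^\eta_{1,h}=1-(1-\eta)\prod_t\varphi\Big(\frac{h-\eta-X_t}\eta\Big).$$

Then $\chi^\eta_{s,h}\ge\chi_{s,h'}$ whenever $|h'-h|\le\eta$. The corresponding activations $U_h^\eta$ are smooth and monotone, and they converge almost everywhere to $U_h$ as $\eta\to0$. By dominated convergence they are admissible for small $\eta$.

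Proposition 3 therefore applies to $U_h$. It shows that $\mathcal S_{U_h^\eta}\to\mathcal S_h$ and that $\mathcal S_h(\alpha)$ is jointly continuous in $h$ and $\alpha$. By (6) and (11), $\mathcal S_h'\le-H(f')$. Since $\mathcal S_h(0)=\log2$, the stated properties of $S_K$ follow.

Taking $\beta(h)=f'$ in (7) and (11), we may also assume that $K_0$ is so large that

$$S_K(\alpha)\ge\log2-\alpha\big(H(f')+c_0^2\big)\qquad(0\le\alpha\le\alpha_*). \tag{12}$$

From now on $K\ge K_0$ is fixed, and constants in this section may depend on $K$, $f$ and $f'$.

### B. From Gaussian inputs to spikes

**Lemma 5.** *Let $U_h^\eta$ be admissible and $\alpha\le\Lambda$. Let $A_N$ be a nonempty union of slices with $\max_{A_N}|\bar x|\to0$, and put*

$$\hat Z=\sum_{x\in A_N}\prod_\mu\chi^\eta_{s^\mu,h}(X^\mu(x)).$$

*Then $N^{-1}\log\max(\hat Z,1)\to\max(\mathcal S_{U_h^\eta}(\alpha),0)$ in probability.*

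*Proof.* Let $Z$ be the partition function of Theorem 4 for $U_h^\eta$. One pattern changes $\log\hat Z$ or $\log Z$ by a bounded amount, so both are within $o(N)$ of their means with high probability. It suffices to compare the means.

The third derivative of $\log\hat Z$ in one entry $g^\mu_{it}$ is $O(N^{-3/2})$. Replacing the $MKN$ entries by standard Gaussians, one at a time, changes $\mathbb E\log\hat Z$ by $O(\sqrt N)$.

For Gaussian entries put $z^\mu_t=N^{-1/2}\sum_ig^\mu_{it}$. Take independent copies $\tilde z^\mu_t$, and set $G^\mu_{ti}=g^\mu_{it}+(\tilde z^\mu_t-z^\mu_t)/\sqrt N$. The matrices $G^\mu$ are standard Gaussian and independent of $z$, and

$$\sqrt{1+a}\,X^\mu(x)=az^\mu+Y^\mu(x)-(\tilde z^\mu-z^\mu)\,\bar x.$$

Dropping the last term changes $\mathbb E\log\hat Z$ by $o(N)$. What remains is $Z(A_N)$, the sum $Z$ restricted to $A_N$.

The law of $G$ is invariant under sign changes of its columns, so each $x$ has expected Gibbs weight $2^{-N}$. With high probability, the set $\{|\bar x|\le N^{-1/3}\}$ thus carries at least half of $Z$. Each point of this set can be moved into $A_N$ by at most $d_NN$ flips, where $d_N\to0$. This map is at most $e^{NH(d_N)}$-to-one. It changes the logarithm of a weight by at most $C\sqrt{Md_N}\,\|G\|$, where $\|G\|$ is the operator norm of the stacked $MK\times N$ matrix.

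Since $\|G\|=O(\sqrt N)$ with high probability, $N^{-1}\log(Z/Z(A_N))\to0$ in probability. This quantity is bounded, so its mean also tends to zero. ∎

### C. Upper bound

Fix $0<\alpha\le\alpha_c(K)$ and $\gamma>0$.

The firing probability of $x$ is $\beta(h(x))+o(1)$, uniformly in $x$. For bounded $h(x)$ this is the central limit theorem, and for large $|h(x)|$ it follows from Chebyshev's inequality. If $h(x)\notin I_K$, then $|\beta(h(x))-f'|\ge c_0$, so $\mathrm{KL}(f'\|\beta(h(x)))\ge2c_0^2$ by Pinsker's inequality.

Condition on the labels, whose empirical mean is $f'+o(1)$ with high probability. For large $N$, the expected number of solutions with $h(x)\notin I_K$ is at most $2^Ne^{-M(H(f')+c_0^2)}$. By (12) and Markov's inequality, there are at most $e^{N(S_K(\alpha)+\gamma)}$ such solutions with high probability.

For each $h\in I_K$, choose $\eta$ so that $U_h^\eta$ is admissible and $\mathcal S_{U_h^\eta}(\alpha)\le S_K(\alpha)+\gamma$. Finitely many of the intervals $(h-\eta,h+\eta)$ cover $I_K$. Apply Lemma 5 to each set $\{x:|h(x)-h|<\eta\}$, on which the smooth constraints dominate the hard ones. Together with the previous paragraph, this gives

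$$N^{-1}\log\mathcal V\le S_K(\alpha)+2\gamma\quad\text{with high probability.}$$

At $\alpha=\alpha_c(K)$ there are thus at most $e^{2\gamma N}$ solutions, for any $\gamma>0$. Each agrees with a further random label with probability at most $\max(f',1-f')<1$. A first moment bound over the additional patterns proves part 2 of Theorem 1.

### D. Lower bound

We need two results of Talagrand on vectors $t^1,\dots,t^n\in\mathbb R^N$ [17].

- If $\|t^j-t^k\|_2\ge b_1$ for $j\ne k$ and $\|t^j\|_\infty\le b_2$, then for independent uniform signs $\epsilon_i$ we have $\mathbb E\max_j\epsilon\cdot t^j\ge c\min(b_1\sqrt{\log n},\,b_1^2/b_2)$, with $c>0$ absolute.
- A convex Lipschitz function of independent, uniformly bounded variables has subgaussian deviations from its mean, with constants independent of $N$.

We write $m(F)$ for the average of $F$ under a probability measure $m$.

**Lemma 6.** *Fix $\gamma\in(0,1)$ and a bounded range of $h$. There are $C,c>0$ with the following property. Let $m$ be a probability measure on $\{-1,1\}^N$ whose atoms are at most $e^{-\gamma N}$. For a fresh pattern and either label $s$, the function $\chi(x)=\chi_{s,h}(X(x))$ satisfies*

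$$\mathbb P\big(m(\chi)<e^{-w}\big)\le Ce^{-cw}\qquad(0\le w\le cN).$$

*Proof.* First consider a single bin, and a set $B=\{x:\pm X_1(x)>b\}$ with $b$ bounded. Choose $d\in(0,1/2)$ with $H(d)\le\gamma/2$. Sample $n$ points $x^j$ from $m$, where $2\le n\le e^{\gamma N/8}$. Except with probability $n^2e^{-\gamma N/2}\le n^{-2}$, their pairwise Hamming distances exceed $dN$.

For such a sample, apply the first result to $t^j=(a+x^j)/\sqrt{(1+a)N}$, with $b_1=\sqrt{2d}$ and $b_2=2/\sqrt N$. The centered two-point variables $\pm g_{i1}$ dominate a fixed positive multiple of $\epsilon_i$ in the convex order. Hence $\mathbb E\max_j(\pm X_1(x^j))\ge c\sqrt{\log n}$. By the second result, the sample misses $B$ with probability at most $Cn^{-c}$.

On the event $m(B)<1/(2n)$, the sample misses $B$ with conditional probability at least $1/2$. So $\mathbb P(m(B)<1/(2n))\le Cn^{-c}$, which is the desired bound for $B$.

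For $s=1$, the function $\chi$ dominates the indicator of one such set. For $s=0$, it dominates the indicator of an intersection of $K$ independent such sets. Condition $m$ on these sets successively. While each conditional mass is at least $e^{-w/K}$ and $w\le\gamma N/2$, the conditioned measure has atoms at most $e^{-\gamma N/2}$. A union bound over the $K$ steps finishes the proof. ∎

Let $\alpha<\alpha_c(K)$ and $0<\gamma<S_K(\alpha)$. Choose $h\in I_K$ with $\mathcal S_h(\alpha)=S_K(\alpha)$, and slices $A_N$ on which $h(x)=h_N\to h$.

Let $Z_k$ be the partition function on $A_N$ in which the first $k$ patterns use $\chi=\chi_{s,h_N}$ and the others use $\chi^\eta=\chi^\eta_{s,h}$. Put $L_k=\max(\log Z_k,\gamma N)$. For large $N$ the sequence $L_k$ is nonincreasing, and $\mathcal V\ge Z_M$.

Remove pattern $k$. If the remaining partition function is at most $e^{\gamma N}$, then $L_{k-1}=L_k$. Otherwise its Gibbs measure $m$ has atoms at most $e^{-\gamma N}$. For any $w>0$,

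$$\begin{aligned}L_{k-1}-L_k&\le\min\Big\{N,\ \log\frac{m(\chi^\eta)}{m(\chi)}\Big\}\\&\le e^w\,m(\chi^\eta-\chi)+\min\{N,-\log m(\chi)\}\,\mathbf 1\{m(\chi)<e^{-w}\}.\end{aligned}$$

Use the central limit theorem for the first term and Lemma 6 for the second, and sum over $k$:

$$\limsup_{N\to\infty}\frac{\mathbb E(L_0-L_M)}N\le\alpha\Big[e^w\,\mathbb E(U_h^\eta-U_h)(\zeta)+C(1+w)e^{-cw}\Big].$$

The constants $C$ and $c$ do not depend on $\eta$. The right side vanishes when $\eta\to0$ and then $w\to\infty$.

By Lemma 5, $L_0/N\to\max(\mathcal S_{U_h^\eta}(\alpha),\gamma)$, and this limit tends to $S_K(\alpha)$ as $\eta\to0$. Since $L_M$ does not depend on $\eta$, we get $L_M/N\to S_K(\alpha)$ in probability. As $S_K(\alpha)>\gamma$, this is the required lower bound on $\mathcal V$. Theorem 1 follows. ∎

## IV. Conclusions

With enough time bins, the material tempotron has a sharp capacity, given exactly by the zero of its RS entropy. This capacity tends to the information bound, as predicted in [1], but stays strictly below it. At the thresholds considered in [1], the deficit is much larger for $0/1$ synapses than for $\pm1$ synapses.

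The value of $K_0$ provided by the proof is very large, and we have not tried to estimate it. We do not treat small $K$, joint limits with a prescribed growth of $K$ in $N$, or the continuous-time neuron. The results concern the existence of solutions and give no guarantee for the learning protocols of [1].

## V. Appendix: cavity calculations

### A. Estimates for one constraint

Write $W=U_\omega/p$, so that $\mathbb E_\zeta W=1$ and $0\le W\le1/p$. Tensors carry the Hilbert–Schmidt norm.

**Lemma 7.** *If $U$ is smooth and admissible and $0\le u\le\delta$, then, with $C$ absolute,*

$$\mathbb E(P_uW)^{\pm8}\le\Lambda,\qquad \mathbb E|P_u\nabla^kW|^8\le C(\Lambda\varepsilon)^{1/2}\quad(k=1,2).$$

*The first bound uses only $\mathbb E\,p^{-1/2}\le\Lambda$.*

*Proof.* We have $\mathbb E_\zeta W^{1+7u}\le p^{-7u}$ and $\mathbb E_\zeta W^{1-9u}\ge p^{9u}$. By (8),

$$\mathbb E_\zeta(P_uW)^8\le p^{-56u},\qquad \mathbb E_\zeta(P_uW)^{-8}\le p^{-72u/(1-9u)}.$$

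Both are at most $p^{-1/2}$, which gives the first bound.

Let $W_n$ be the Hermite component of $W$ of degree $n$. Put $\tau=1/32$ and

$$\mathsf e=\sum_{n\ge1}\tau^n\|W_n\|_2^2=\frac{\Gamma(\tau)}{p^2}-1.$$

Since $P_u=P_{1/7}P_{7u}$ and $|P_{1/7}F|\le P_{1/7}|F|$, (8) gives

$$\|P_u\nabla^kW\|_8^2\le\|P_{7u}\nabla^kW\|_2^2=\sum_{n\ge k}\frac{n!}{(n-k)!}(7u)^{n-k}\|W_n\|_2^2\le C\mathsf e,$$

because $7\delta<\tau$.

By (8) again, $1+\mathsf e=\|P_\tau W\|_2^2\le p^{-2\tau}$. Also $\mathbb E\log(1+\mathsf e)\le\varepsilon$, since $\tau\le\rho$. The inequality $\mathsf e^4\le(1+\mathsf e)^4\sqrt{\log(1+\mathsf e)}$ and Cauchy–Schwarz now give

$$\mathbb E\,\mathsf e^4\le(\Lambda\varepsilon)^{1/2}. \tag{13}$$

This proves the second bound. ∎

Let $\overline W(y,u)=\mathbb E_{\zeta'}W(y+\sqrt{1-u}\,\zeta')$. It satisfies $\partial_u\overline W=-\frac12\nabla_y\cdot\nabla_y\overline W$. Gaussian integration by parts then shows that

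$$\Psi(q)=-2\mathcal G_U'(q)=\mathbb E\,\frac{|P_q\nabla W|^2}{(P_qW)^2}. \tag{14}$$

Let $(Gv)_{v\in\ell^2}$ be a centered $\mathbb R^K$-valued Gaussian process with covariance $(v\cdot v')\,\mathrm{Id}$. Put $w(v)=\overline W(Gv,|v|^2)$, and let $\nabla w(v)$ be $\nabla_y\overline W$ at the same point. For a probability measure $m$ on the unit ball of $\ell^2$, define

$$A(v_1,v_2)=\mathbb E\,\frac{\nabla w(v_1)\cdot\nabla w(v_2)}{m(w)^2},\qquad B(v_1,v_2)=\mathbb E\,\frac{w(v_1)\,w(v_2)}{m(w)^2}. \tag{15}$$

The expectations are over $G$ and $\omega$.

**Lemma 8.** *There is an absolute constant $C_0$ such that the following holds with $\kappa=C_0\Lambda\varepsilon^{1/8}$ and $\varepsilon\le1$. Let $U$ be smooth and admissible, and let $q\in[0,\delta]$. Suppose that $|v|^2\le\delta$ and $|v\cdot v'-q|\le D$ for all $v,v'$ in the support of $m$. Then, on this support,*

$$0\le\Psi(q)\le\kappa,\qquad |A-\Psi(q)|\le\kappa D,\qquad |B-1|\le\kappa D.$$

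*Proof.* Interpolate by

$$w(v)=\overline W\big(\sqrt t\,Gv+\sqrt{(1-t)q}\,\zeta,\ t|v|^2+(1-t)q\big),\qquad 0\le t\le1.$$

At $t=0$ we have $A=\Psi(q)$ and $B=1$. Write $w_j=w(v_j)$ and $c_{jk}=v_j\cdot v_k-q$. Let $F_j$ be $w_j$ for both $j=1,2$, or $\nabla w_j$ for both.

Differentiate in $t$ and integrate by parts. The terms in which both derivatives fall on the same factor $w$ or $\nabla w$ cancel against the derivative in the second argument of $\overline W$. We are left with

$$\begin{aligned}\frac d{dt}\mathbb E\frac{F_1\cdot F_2}{m(w)^2}={}&c_{12}\,\mathbb E\frac{\nabla F_1\cdot\nabla F_2}{m(w)^2}\\&-2\int\mathbb E\frac{c_{13}\,(\nabla w_3\cdot\nabla)F_1\cdot F_2+c_{23}\,F_1\cdot(\nabla w_3\cdot\nabla)F_2}{m(w)^3}\,m(dv_3)\\&+3\iint c_{34}\,\mathbb E\frac{(F_1\cdot F_2)(\nabla w_3\cdot\nabla w_4)}{m(w)^4}\,m(dv_3)\,m(dv_4).\end{aligned}$$

Each $|c_{jk}|$ is at most $D$. Each integrand is bounded by a product of at most eight factors among $w$, $1/m(w)$, $|\nabla w|$ and $|\nabla^2w|$. At least two of these factors are derivatives.

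For fixed $v$ and $t$, the variable $\nabla^kw(v)$ has the law of $P_u\nabla^kW(\zeta)$ for some $u\le\delta$. Moreover $m(w)^{-8}\le m(w^{-8})$. By Lemma 7, every factor has $L^8$ norm at most $C\Lambda^{1/8}$, and every derivative factor has $L^8$ norm at most $C(\Lambda\varepsilon)^{1/16}$.

Hölder's inequality bounds the derivative in $t$ by $C_0\Lambda\varepsilon^{1/8}D$. It bounds (14) by $C_0\Lambda\varepsilon^{1/8}$ in the same way. ∎

*Proof of Proposition 3.* Suppose first that $U$ is smooth. Lemma 8 with $m$ a point mass shows that $\Psi$ is $\kappa$-Lipschitz on $[0,\delta]$.

The function $T(r)=\mathbb E\tanh^2(\sqrt r\,\zeta)$ is $1$-Lipschitz, because $|(\tanh^2)''|\le2$. It satisfies $T(r)\le r$ and $T(r)=r+O(r^2)$. By (4), $q\mapsto T(\alpha\Psi(q))$ is a contraction of $[0,\delta]$. Its fixed point $q(\alpha)$ is Lipschitz in $\alpha$ and is at most $\alpha\kappa$.

Equations (1) are the stationarity conditions of (2), so $\mathcal S_U'=\mathcal G_U(q(\alpha))$. Together with (14), this gives (6). It also gives

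$$\mathcal A(\alpha)-\mathcal S_U(\alpha)=\frac12\int_0^\alpha\!\int_0^{q(\alpha')}\Psi(u)\,du\,d\alpha'.$$

The Lipschitz bound on $\Psi$ yields $q(\alpha)=(1+O(\Lambda\kappa))\,\alpha\Psi(0)$. It also yields $\Psi(u)=(1+O(\Lambda\kappa))\Psi(0)$ for $u\le q(\alpha)$. These estimates and $\Psi\le\kappa$ prove (7).

On the $L^1$ closure, the bound $\mathbb E\,p^{-1/2}\le\Lambda$ persists by Fatou's lemma. By the first bound of Lemma 7, the variables $\log P_qU=\log p+\log P_qW$ are uniformly integrable. So $\mathcal G_U(q)$ is continuous in $U$.

The derivatives $\mathcal G_U'$ are uniformly bounded and uniformly Lipschitz. By Arzelà–Ascoli, $\mathcal G_U$ is therefore continuous in $U$ as an element of $C^1[0,\delta]$, with the same bounds. The fixed points and $\mathcal S_U$ are then continuous as well. The formula for $\Psi(0)$ passes to the limit by the second bound of Lemma 7 at $u=0$. ∎

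### B. The overlap is small

For the rest of this appendix, $U$ is smooth and admissible. Constants may now depend on $U$.

Write $U_\mu(x)=U_{\omega_\mu}(Y^\mu(x))$. Let $\langle\cdot\rangle$ be the Gibbs average over independent replicas $x^1,x^2,\dots$. Put $\nu=\mathbb E\langle\cdot\rangle$ and $R_{jk}=x^j\cdot x^k/N$.

**Lemma 9.** *Let $0<\alpha\le\Lambda$. Suppose that, along a subsequence, $N^{-1}\mathbb E\log Z\to F$, where $F>0$ and $F>\mathcal A(\alpha)-\delta^2/8$. Then $\nu(|R_{12}|>\delta)\to0$ along that subsequence.*

*Proof.* Let $Z_d$ be the sum of $\prod_\mu U_\mu(x)U_\mu(x')$ over pairs at Hamming distance $dN$, and put $R=1-2d$. By bounded differences, with high probability $\log Z$ and all the $\log Z_d$ are within $N^{2/3}$ of their means. So it suffices to bound $N^{-1}\mathbb E\log Z_d$ by a constant smaller than $2F$, uniformly over $|R|>\delta$.

Monotonicity of $U_\omega$ makes $\Gamma$ nondecreasing on $[-1,1]$. Indeed, $\Gamma'(R)$ is the expected scalar product of $\nabla U_\omega$ at two $R$-correlated points.

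*Case $R\le\rho$ and $|R|>\delta$.* Apply Jensen's inequality conditionally on the marks, and use $H(d)\le\log2-R^2/2$:

$$N^{-1}\mathbb E\log Z_d\le2\mathcal A(\alpha)-\frac{\delta^2}2+\Lambda\varepsilon+o(1)\le2F-\frac{\delta^2}8+o(1).$$

*Case $R>\rho$.* We impose the constraints on $x'$ one at a time. Over pairs at distance $dN$, let

$$Z_{d,k}=\sum_{x,x'}\prod_{\mu\le M}U_\mu(x)\prod_{\mu\le k}U_\mu(x').$$

Then $Z_{d,0}=\binom N{dN}Z$ and $Z_{d,M}=Z_d$. Let $m_k$ be the probability measure on these pairs proportional to $\prod_{\mu\ne k}U_\mu(x)\prod_{\mu<k}U_\mu(x')$. It is independent of constraint $k$. Since $m_k(U_k(x))\le1$,

$$\frac{Z_{d,k}}{Z_{d,k-1}}=1-\frac{m_k\big(U_k(x)(1-U_k(x'))\big)}{m_k(U_k(x))}\le1-m_k\big(U_k(x)(1-U_k(x'))\big).$$

Take logarithms and expectations, and sum over $k$. With $\Theta(R)=\mathbb E[p-\Gamma(R)]$, we obtain

$$\mathbb E\log Z_d\le\mathbb E\log Z+NH(d)-M\,\Theta(R). \tag{16}$$

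We bound $\Theta$ from below by the rotation argument of Kindler and O'Donnell [18]. Write $R=\cos\vartheta$, where $0<\vartheta\le\pi/2$. Given $\omega,\zeta,\zeta'$, toss independent coins with biases $U_\omega(\zeta\cos j\vartheta+\zeta'\sin j\vartheta)$ for $j=0,\dots,n$. Coins $j\ne k$ differ with probability $2\Theta(\cos(j-k)\vartheta)$. Hence $\Theta(\cos n\vartheta)\le n\,\Theta(R)$.

Take $n=\lceil\pi/(2\vartheta)\rceil\le\pi/\vartheta$. Then $\cos n\vartheta\le0$, so $\Theta(\cos n\vartheta)\ge\Theta(0)\ge1/\Lambda$. Since $\vartheta\ge2\sqrt d$, it follows that

$$\Theta(R)\ge\frac{\sqrt d}{2\Lambda}.$$

This bound is trivial for $d=0$.

If $\alpha\ge1/(20\Lambda)$, then (3) and (16) give $N^{-1}\mathbb E\log Z_d\le F+o(1)$, and $F<2F$. If $\alpha<1/(20\Lambda)$, then $\mathbb E\log(1/p)\le2\log\Lambda$ implies $F>1/2$. In that case (3) and (16) give the bound $F+1/40+o(1)$, and $F+1/40<2F$. ∎

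### C. A small overlap concentrates

We use the Dovbysh–Sudakov theorem [19]. Let $(R_{jk})_{j,k\ge1}$ be a random symmetric nonnegative definite array with unit diagonal, whose law is invariant under finite simultaneous permutations of rows and columns. Then it has the law of

$$\big(v_j\cdot v_k+(1-|v_j|^2)\mathbf 1_{j=k}\big)_{j,k\ge1},$$

where the $v_j$ are conditionally independent samples from a random probability measure $m$ on the unit ball of $\ell^2$.

We also use an elementary fact. Let $X_N$ be uniformly bounded random variables and let $b\ge0$. Suppose that

$$|\mathbb E\,X_N\phi(X_N)|\le b\,\mathbb E\,\phi(X_N)+o(1)\quad\text{for every Lipschitz }\phi\ge0. \tag{17}$$

Then $(|X_N|-b)_+\to0$ in probability. To see this, take $\phi(y)=(\pm y-b)_+$.

**Lemma 10.** *Let $0<\alpha\le\Lambda$. If $\nu(|R_{12}|>\delta)\to0$ along a subsequence, then $R_{12}\to q(\alpha)$ in $\nu$-probability along it.*

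*Proof.* Let $(q,r)$ solve (1), and put $\ell_\mu=\log U_{\omega_\mu}$. Define the uniformly bounded quantity

$$Q_{jk}=\frac1N\sum_\mu\nabla\ell_\mu(Y^\mu(x^j))\cdot\nabla\ell_\mu(Y^\mu(x^k)).$$

Let $D$ be the infimum of the $b$ such that $\nu(|R_{12}-q|>b)\to0$. Define $D'$ in the same way for $Q_{12}-r$. Both are finite, and $D\le2\delta$. We shall prove

$$D'\le2\Lambda\kappa D,\qquad D\le8D'. \tag{18}$$

Since $16\Lambda\kappa<1$, these inequalities imply $D=0$.

*Removing a pattern.* Use a minus sign for the system without constraint $M$. For any fixed number of replicas, the density of $\nu$ with respect to $\nu^-$ is bounded above and below. So the overlap bounds also hold under $\nu^-$. Let $\mathbb E_M$ integrate over $(G^M,\omega_M)$, and set

$$A_N=\mathbb E_M\frac{\nabla U_{\omega_M}(Y^M(x^1))\cdot\nabla U_{\omega_M}(Y^M(x^2))}{\langle U_M\rangle_-^2},\qquad B_N=\mathbb E_M\frac{U_M(x^1)\,U_M(x^2)}{\langle U_M\rangle_-^2}.$$

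Pass to a further subsequence along which the overlap array converges in law under $\nu^-$. Let $m$ represent the limit. Almost surely, $|v\cdot v'|\le\delta$ and $|v\cdot v'-q|\le D$ for $m^{\otimes2}$-almost every pair. By continuity this holds for every pair in the support of $m$, including $v=v'$.

We claim that $(A_N,B_N)$ converges in law to the pair $(A,B)$ of (15), with $v_1,v_2$ sampled from $m$. These variables are bounded, so it is enough to consider joint moments.

Write a joint moment using independent copies of the last constraint. Approximate $y^{-2}$ uniformly by polynomials on $[\inf U,1]$. Up to an arbitrarily small error, the moment becomes the expectation of a continuous function of finitely many overlaps.

In the limit, the field of replica $j$ can be realized as $Gv_j+\sqrt{1-|v_j|^2}\,\zeta_j$, independently in each copy of the constraint. Integrating over the $\zeta_j$ replaces $U$ and $\nabla U$ by $p\,w(v_j)$ and $p\,\nabla w(v_j)$. The factors $p$ cancel in the ratios. This proves the claim.

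By Lemma 8, $|A-\Psi(q)B|\le\kappa(1+\kappa)D\le2\kappa DB$. Every subsequence has a further subsequence of the kind just used. Therefore

$$\nu^-\big((|A_N-\Psi(q)B_N|-2\kappa DB_N)_+\big)\to0. \tag{19}$$

Let $\phi\ge0$ be Lipschitz. We have $Q_{12}=Q^-_{12}+O(1/N)$ and $r=\alpha\Psi(q)$. Symmetry among the patterns gives

$$\nu\big((Q_{12}-r)\,\phi(Q_{12})\big)=\alpha\,\nu^-\big((A_N-\Psi(q)B_N)\,\phi(Q^-_{12})\big)+o(1).$$

Likewise $\nu(\phi(Q_{12}))=\nu^-(B_N\,\phi(Q^-_{12}))+o(1)$. Now (19) and (17) prove the first inequality in (18).

*Removing a synapse.* Write $x=(\tilde x,x_N)$, and let $g^\mu\in\mathbb R^K$ be the last column of $G^\mu$. A tilde marks a quantity computed without this column. The differences $R_{12}-\tilde R_{12}$ and $Q_{12}-\tilde Q_{12}$ tend to zero in probability, uniformly in the replicas.

Taylor expansion gives

$$\sum_\mu\ell_\mu(Y^\mu(x))=\mathcal H_0(\tilde x)+x_NL(\tilde x)+\mathcal E(x),$$

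where

$$\mathcal H_0=\sum_\mu\Big(\ell_\mu+\frac{\operatorname{tr}\nabla^2\ell_\mu}{2N}\Big)(\tilde Y^\mu),\qquad L=\frac1{\sqrt N}\sum_\mu g^\mu\cdot\nabla\ell_\mu(\tilde Y^\mu).$$

Conditionally on everything except the $g^\mu$, the process $L$ is centered Gaussian with the bounded covariance $\tilde Q$.

The error $\mathcal E$ is a centered quadratic form in the $g^\mu$ plus a cubic remainder. Uniformly in $x$ and in the conditioning,

$$\mathbb E_g\mathcal E^2=O(1/N),\qquad |\mathcal E|\le C\Big(1+N^{-1}\sum_\mu|g^\mu|^2\Big).$$

Thus $e^{\mathcal E}-1\to0$ in every $L^b$ with $b<\infty$, while $e^{\pm L}$ and $e^{\pm\mathcal E}$ have bounded moments. Apply Hölder's inequality to the numerators and Jensen's inequality to the denominators of Gibbs averages. This shows that dropping $\mathcal E$ changes by $o(1)$ the $\nu$-average of any bounded function of finitely many replicas that does not involve the $g^\mu$.

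Let $\nu_t$ be the averaged Gibbs measure for

$$\mathcal H_t=\mathcal H_0+x_N\big(\sqrt t\,L+\sqrt{(1-t)r}\,\zeta\big)+\frac{1-t}2\,\tilde Q(\tilde x,\tilde x).$$

For a bounded function $F$ of two replicas, not involving the $g^\mu$ or $\zeta$, integration by parts gives

$$\frac d{dt}\nu_t(F)=\nu_t\big(F\,(C_{12}-2C_{13}-2C_{23}+3C_{34})\big),\qquad C_{jk}=x^j_Nx^k_N(\tilde Q_{jk}-r). \tag{20}$$

The diagonal terms are cancelled by the last term of $\mathcal H_t$.

Integrate out the $g^\mu$ and $\zeta$. For a fixed number of replicas, the density of $\nu_t$ with respect to $\nu_0$ is then bounded above and below, uniformly in $t$ and $N$, again by Hölder and Jensen. Hence $\nu_t((|C_{jk}|-D')_+)\to0$ uniformly in $t$, for $j\ne k$. For $F\ge0$, (20) therefore gives

$$\Big|\frac d{dt}\nu_t(F)\Big|\le8D'\,\nu_t(F)+o(1).$$

Take $F_\pm=\phi(\tilde R_{12})\,\mathbf 1\{x_N^1x_N^2=\pm1\}$, with $\phi\ge0$ Lipschitz. At $t=0$ the last spin decouples, and $\nu_0(F_\pm)=\frac{1\pm q}2\,\nu_0(\phi(\tilde R_{12}))$. By Gronwall's inequality,

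$$\nu_1(F_\pm)=e^{c_\pm}\,\frac{1\pm q}2\,\nu_0(\phi(\tilde R_{12}))+o(1),\qquad |c_\pm|\le8D'.$$

It follows that $\nu_1(F_+-F_-)=q'\,\nu_1(F_++F_-)+o(1)$, where

$$q'=\tanh\Big(\operatorname{artanh}q+\frac{c_+-c_-}2\Big),\qquad |q'-q|\le8D'.$$

By symmetry among the synapses, $\nu(R_{12}\,\phi(R_{12}))=\nu(x_N^1x_N^2\,\phi(R_{12}))$. Consequently

$$\big|\nu\big((R_{12}-q)\,\phi(R_{12})\big)\big|\le8D'\,\nu(\phi(R_{12}))+o(1).$$

By (17), this proves the second inequality in (18). ∎

### D. Continuation up to capacity

*Proof of Theorem 4.* Let $F_N(\alpha)=N^{-1}\mathbb E\log Z$. One constraint changes $\log Z$ by a bounded amount. So every subsequence has a further subsequence along which $F_N$ converges uniformly on $[0,\Lambda]$ to a nonincreasing Lipschitz function $F$, with $F(0)=\log2$.

Since $\mathbb E\log p\le-\mathbb E\,p(1-p)\le-1/\Lambda$, the function $\mathcal S_U$ is strictly decreasing and is negative at $\Lambda$.

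Let $[0,\alpha_1]$ be the largest interval of this form on which $F=\mathcal S_U$. Suppose that $\mathcal S_U(\alpha_1)>0$. By (4), (7) and continuity, the hypotheses of Lemma 9 hold for every $\alpha$ in some interval $(\alpha_1,\alpha_2)$. Lemmas 9 and 10 give $R_{12}\to q(\alpha)$ for each such $\alpha$.

Adding one pattern increases $\mathbb E\log Z$ by $\mathbb E\log\langle U_{M+1}\rangle$. Approximate the logarithm by polynomials on $[\inf U,1]$. Since all overlaps converge to $q(\alpha)$,

$$\mathbb E\log\langle U_{M+1}\rangle\to\mathbb E\log P_{q(\alpha)}U_\omega(\zeta)=\mathcal S_U'(\alpha).$$

These increments are uniformly bounded. Summing them and using bounded convergence gives $F=\mathcal S_U$ on $[\alpha_1,\alpha_2]$, which contradicts the choice of $\alpha_1$.

Hence $F=\mathcal S_U$ up to the zero of $\mathcal S_U$, and $F\le0$ beyond it. Bounded differences turn this into the stated convergence in probability. ∎

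## VI. Appendix: expansion at large $K$

We prove Theorem 2. All estimates are uniform in $h\in I_K$ and $0<\alpha\le\alpha_*$. Write $\beta=\beta(h)$ and

$$\lambda_h=-\log(1-\beta),\qquad \Omega(\beta)=(1-\beta)^2\Big[\frac{f'}{\beta^2}+\frac{1-f'}{(1-\beta)^2}\Big].$$

Note that $\Omega(f')=(1-f')/f'$. The Gaussian tail estimate gives

$$1-\Phi(h)\sim\frac{\lambda_h}K,\qquad \Phi'(h)\sim\frac{h\lambda_h}K,\qquad h^2\sim2\log K.$$

Section III A allows us to take $\kappa\to0$. So (7) becomes

$$\mathcal S_h(\alpha)=\log2+\alpha\,\mathbb E\log p-(1+o(1))\,\frac{\alpha^2\Psi(0)^2}4. \tag{21}$$

### A. Synapses $\pm1$

Here $p$ equals $\beta$ or $1-\beta$ according to the label. Thus $\mathbb E\log p=-H(f')-\mathrm{KL}(f'\|\beta)$ exactly.

Each coordinate of $\mathbb E_\zeta[\zeta\,U_h(\zeta)]$ has absolute value $\Phi'(h)\Phi(h)^{K-1}$. By (6),

$$\Psi(0)=K\,\frac{\Phi'(h)^2}{\Phi(h)^2}\,\Omega(\beta)\sim2\lambda_h^2\,\Omega(\beta)\,\frac{\log K}K. \tag{22}$$

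### B. Synapses $0/1$

For the label $0$ we have $p=\Pi_0:=\prod_t(1-b_t)$, where $b_t=1-\Phi(\sqrt2\,h-z_t)$. For the label $1$ we have $p=1-\Pi_0$.

The moment $\mathbb E\,b_1^j$ is the probability that $j$ standard Gaussians with pairwise correlation $1/2$ all exceed $h$. Bounding this event through their sum gives

$$\mathbb E\,b_1^3\le e^{-3h^2/4}=K^{-3/2+o(1)}.$$

For $j=2$, substitute $(h+y_1/h,\,h+y_2/h)$ in the bivariate density. Dominated convergence gives

$$\mathbb E\,b_1^2\sim\frac{e^{-2h^2/3}}{\pi\sqrt3\,h^2}\int_0^\infty\!\!\int_0^\infty e^{-2(y_1+y_2)/3}\,dy_1\,dy_2=\frac{3\sqrt3}{4\pi h^2}\,e^{-2h^2/3}.$$

Therefore

$$v:=K\,\mathbb E\,b_1^2\sim\frac{3\sqrt3}2\,\lambda_h^{4/3}\,(4\pi K\log K)^{-1/3}.$$

By independence of the bins, for $0\le j\le4$,

$$\frac{\mathbb E\,\Pi_0^j}{(\mathbb E\,\Pi_0)^j}=\Big(\frac{\mathbb E(1-b_1)^j}{(1-\mathbb E\,b_1)^j}\Big)^K=1+\binom j2v+O(K^{-1/2+o(1)}).$$

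Hence $\operatorname{Var}\Pi_0\sim(1-\beta)^2v$. The fourth difference of a quadratic in $j$ vanishes, so the fourth central moment of $\Pi_0$ is at most $K^{-1/2+o(1)}$.

For either label, put $y=p/\mathbb E_zp-1$. We use the inequality

$$\big|\log(1+y)-y+y^2/2\big|\le C|y|^3\big(1+|\log(1+y)|\big).$$

By Hölder's inequality and (9), the right side has mean at most $K^{-3/8+o(1)}$, which is $o(v)$. Thus

$$\mathbb E\log p=-H(f')-\mathrm{KL}(f'\|\beta)-(1+o(1))\,\frac{\Omega(\beta)\,v}2. \tag{23}$$

It remains to show that the last term of (21) is negligible. In the notation of Lemma 7,

$$\Psi(0)=\mathbb E\|W_1\|_2^2\le32\,\mathbb E\,\mathsf e.$$

On the event $p\ge c_0/2$ we have $\mathsf e\le C(\Gamma(1/32)-p^2)$. By (10), this event contributes at most $K^{-31/97+o(1)}$ to $\mathbb E\,\mathsf e$.

The event $p<c_0/2$ has probability at most $K^{-1/2+o(1)}$, by the fourth moment bound. The estimate (13) does not use smoothness, and with Hölder's inequality it bounds the contribution of this event by $K^{-3/8+o(1)}$.

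So $\Psi(0)=O(K^{-0.3})$, and $\Psi(0)^2=o(v)$.

### C. The optimal threshold

In both cases, (21)–(23) give

$$\mathcal S_h(\alpha)=\log2-\alpha H(f')-\alpha\,\mathrm{KL}(f'\|\beta)-(1+o(1))\,k(\beta)\,\Delta_K(\alpha).$$

Here $k$ is a positive continuous function, independent of $K$ and $\alpha$, with $k(f')=1$.

Since $\Delta_K(\alpha)/\alpha\to0$, comparison with the choice $\beta=f'$ shows that every maximizer has $\beta\to f'$. As $\mathrm{KL}\ge0$, the maximum equals $\log2-\alpha H(f')-(1+o(1))\Delta_K(\alpha)$. Evaluating this at its zero gives $\alpha_c(K)\to\alpha_*$, and then $\alpha_*-\alpha_c(K)\sim\Delta_K(\alpha_*)/H(f')$. ∎
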